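\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{eg}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Complexity Dichotomy for Concealability Enforcement in Discrete Event Systems Under~Partial~Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complexity of concealability enforcement for partially observed non-deterministic finite automata.
A defensive function may pass each observed event unchanged and, subject to given constraints, may delete it, replace it, or insert one event before it.
Duan, Hadjicostis, and Li proposed separate necessary and sufficient conditions, of polynomial complexity, for such a function to be $C$-enforcing.
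We prove a dichotomy over all fixed constraints that allow at least one modification.
If each event that cannot be deleted can be replaced by every observable event, an exact condition can be checked in linear time.
For every other constraint, deciding whether the function is $C$-enforcing is EXPSPACE-hard, and deciding whether it admits a causal concealing strategy is EXPTIME-complete; hence no exact polynomial test exists.
We also give a counterexample to the earlier sufficient condition, as stated in its arXiv version, and a sound polynomial replacement.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{cyber-physical} system that reports its activity over a shared network may disclose more than it intends.
For discrete event systems (DESs), such disclosure is commonly studied through opacity \cite{SH}, \cite{Lin}.
One way to prevent it is to edit the observations before they reach an eavesdropper, using insertion functions \cite{WL} or more general edit functions \cite{WRRLS}, \cite{JYL}, \cite{DLFHL}.
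Exact synthesis procedures for these mechanisms solve games on observers, whose size can be exponential in that of the system.

Duan, Hadjicostis, and Li \cite{DHL} considered secrets that are occurrences of events.
They called a defensive function $C$-enforcing if its permitted deletions, insertions, and replacements can keep these occurrences hidden.
To avoid observers, they proposed a necessary condition and a separate sufficient condition on a structure with $O(n^4)$ states, where $n$ is the number of system states.
They also noted that the unconstrained case is polynomial.
This leaves the question of which constraints admit a polynomial condition that is both necessary and sufficient.

The closest lower bounds that we know do not answer this question.
Hardness of opacity verification \cite{BM} concerns systems whose observations are not edited.
Streaming repair of regular languages \cite{BPR} limits the number of edits, rather than their kinds.
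Synthesis from non-deterministic automata is EXPTIME-complete \cite[Prop.~2]{FJLW}, but there the specification reads both inputs and outputs and knows how they are aligned.
In concealment, the specification reads only the output, the edit rules are fixed and memoryless, and the safe outputs must themselves be observations of the system.

In this paper, we answer the question for the edit operations of \cite{DHL}, assuming that an event may always be passed unchanged and that at least one modification is allowed.
Call a defensive function \emph{saturated} if each event that cannot be deleted can be replaced by every observable event.
We make three contributions.
(i)~For saturated functions, we give a necessary and sufficient condition that is checked in linear time, together with a strategy with at most $n$ memory states.
(ii)~For \emph{each} fixed unsaturated function, we prove that verifying $C$-enforceability is EXPSPACE-hard.
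The existence of a causal strategy is EXPTIME-complete, and the worst-case time and strategy size are $2^{\Theta(n)}$.
Thus, (i) covers all constraints for which an exact polynomial test is possible, without any unproven complexity assumption.
(iii)~We show that the sufficient condition in the arXiv version of \cite{DHL} can accept a function that is not $C$-enforcing, and we give a sound one on $O(n^2)$ states.

\section{Preliminaries}

\subsection{System Model}
We use the model of \cite{DHL}; its numbered statements are cited from the arXiv version.
The empty string is $\varepsilon$, and the set of prefixes of strings in a language $L$ is $\overline{L}$.
A \emph{prefix code} is a set of strings none of which is a proper prefix of another.

A system is a non-deterministic finite automaton (NFA) $G=(X,E,f,x_0)$ with $n=|X|$ states and generated language $L(G)$.
The events are partitioned as $E=E_o\dot\cup E_{uo}$, the natural projection is $P:E^*\to E_o^*$, and $s\in E_{uo}$ is the secret event.
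We assume that $G$ is live (every state has an outgoing transition) and has no unobservable cycle.
Let
\[
L_o=P(L(G)),\qquad K=P\big(L(G)\cap(E-\{s\})^*\big).
\]
Both languages are prefix-closed, and $K\subseteq L_o$.
A sequence $\lambda\in L(G)$ is \emph{$s$-revealing} if $P(\lambda)\notin K$.
The system is \emph{concealable} if $K=L_o$.

For $S\subseteq X$ and $t\in E_o$, let $\delta(S,t)$ be the set of states reachable from $S$ by a string in $E_{uo}^*t$.
Define $\delta_N(S,t)$ in the same way using $(E_{uo}-\{s\})^*t$.
Both maps are extended to $E_o^*$ by composition, with $\varepsilon$ acting as the identity, and we write $x$ for $\{x\}$.
Thus, $w\in L_o$ if and only if $\delta(x_0,w)\ne\emptyset$, and $w\in K$ if and only if $\delta_N(x_0,w)\ne\emptyset$.

\subsection{Complexity Classes}
We use the following standard facts, where $k$ is the input length.
Alternating Turing machines with space $O(k)$ decide exactly the languages in $\mathrm{DTIME}(2^{O(k)})$ \cite{CKS}.
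By the hierarchy theorems, $\mathrm{DTIME}(2^k)\subsetneq\mathrm{DTIME}(4^k)$ and $\mathrm{DSPACE}(2^k)\subsetneq\mathrm{DSPACE}(4^k)$.
By Savitch's theorem, non-deterministic exponential space equals EXPSPACE, and NFA language inclusion is in PSPACE; see \cite{Pap}.
Hardness refers to polynomial-time many-one reductions.

\section{Concealability Enforcement Formulation}

\subsection{Defensive Function}
A \emph{defensive function} $D$ assigns to each $t\in E_o$ a set of permitted outputs such that
\begin{equation}\label{eq:D}
t\in D(t)\subseteq\{\varepsilon\}\cup E_o\cup\{et\mid e\in E_o\}.
\end{equation}
The three sets on the right describe deletion, replacement, and insertion.
We put $D(\varepsilon)=\{\varepsilon\}$ and $D(wt)=D(w)D(t)$; this set of outputs is denoted by $P_D(D(wt))$ in \cite{DHL}.
The requirement $t\in D(t)$, which also holds in the examples of \cite{DHL}, is assumed throughout.

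\begin{definition}
A defensive function $D$ is \emph{trivial} if $D(t)=\{t\}$ for all $t\in E_o$.
It is \emph{saturated} if each $t\in E_o$ satisfies $\varepsilon\in D(t)$ or $E_o\subseteq D(t)$.
\end{definition}

\subsection{$C$-Enforceability}
The next definition restates \cite[Def.~5]{DHL}.
The first condition there, that $D$ be defined on all observations, follows from (\ref{eq:D}).

\begin{definition}\label{def:C}
Given a system $G$, $D$ is \emph{$C$-enforcing} if for each $s$-revealing sequence $\lambda$ there is $u\in D(P(\lambda))\cap K$ with the following property: whenever $\lambda\lambda'\in L(G)$, some $u'\in D(P(\lambda\lambda'))\cap K$ has $u$ as a prefix.
\end{definition}

Here $u$ may be chosen with knowledge of all of $\lambda$.
An interface that is actually deployed must choose each action when the event arrives, as in \cite{WL}.
We therefore treat this requirement as well.

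\begin{definition}\label{def:causal}
A \emph{concealing strategy} is a map $\sigma:L_o\to K$ with $\sigma(\varepsilon)=\varepsilon$ and $\sigma(wt)\in\sigma(w)D(t)$ for all $wt\in L_o$, $t\in E_o$.
If one exists, $D$ is \emph{causally $C$-enforcing}.
\end{definition}

A causally $C$-enforcing function is $C$-enforcing: take $u=\sigma(P(\lambda))$ and $u'=\sigma(P(\lambda\lambda'))$.
The \emph{memory states} of a strategy are the states of a deterministic automaton that implements it by emitting a string of $D(t)$ on each input $t$.

\subsection{Problem Statement}
\begin{problem}\label{prob}
Fix $E_o$ and $D$. Given a system $G$ with observable event set $E_o$, determine whether $D$ is $C$-enforcing, and whether $D$ is causally $C$-enforcing.
\end{problem}

\section{Verification of $C$-Enforceability}

\subsection{Saturated Defensive Functions}
Let $U=\{t\in E_o\mid\varepsilon\notin D(t)\}$, and let $|w|_U$ be the number of occurrences in $w$ of events from $U$.
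Define, in $\mathbb N\cup\{\infty\}$,
\[
\mu=\sup_{w\in L_o}|w|_U,\qquad \kappa=\sup_{v\in K}|v|.
\]

\begin{theorem}\label{thm:easy}
Consider a system $G$ and a saturated defensive function $D$.
Then $D$ is $C$-enforcing if and only if $\mu\le\kappa$.
In that case, there is a concealing strategy with at most $n$ memory states.
The condition can be checked in time linear in the number of states and transitions of $G$.
\end{theorem}

\textit{Proof:}
Necessity: Each $w\in L_o$ has an output $u\in D(w)\cap K$; take $u=w$ if $w\in K$, and use Definition~\ref{def:C} otherwise.
Hence $|w|_U\le|u|\le\kappa$.

Sufficiency: Consider the graph on $X$ with a $t$-labeled edge from $x$ to each state of $\delta_N(x,t)$.
Its paths from $x_0$ spell $K$.
If $\kappa$ is finite, choose a path of length $\kappa$, which repeats no state.
Otherwise, choose an infinite path that runs through distinct states and then repeats a simple cycle.
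Delete every event outside $U$, and replace the $i$th event from $U$ by the $i$th label of this path.
These actions are permitted since $D$ is saturated, and the path is long enough since $\mu\le\kappa$.
Only the current state on the path is stored.

Finally, $\mu$ and $\kappa$ are suprema of path weights from $x_0$, with weights in $\{0,1\}$, in $G$ and in $G$ without its $s$-transitions, respectively.
Such a supremum is infinite exactly when a reachable strongly connected component contains an edge of weight one.
Otherwise, it is a longest-path value in the acyclic graph of components.
Both computations take linear time.
\hfill$\diamond$

\subsection{General Defensive Functions}
According to \cite[Thm.~2]{DHL}, $D$ is $C$-enforcing if every state of the verifier is the first component of some state of the reduced $E$-verifier.
The next example, which uses the notation of that paper, shows that this condition needs to be replaced.

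\begin{eg}\label{ex:counter}
Let $X=\{0,1,2,3\}$, $x_0=0$, and $E_o=\{a,b\}$, with transitions
\begin{gather*}
0\xrightarrow{a}1,\quad 1\xrightarrow{b}1,\quad 0\xrightarrow{b}3,\quad 3\xrightarrow{a}3,\\
0\xrightarrow{s}2,\quad 2\xrightarrow{a}3,\quad 2\xrightarrow{b}3.
\end{gather*}
Let $D(a)=\{a\}$ and $D(b)=\{a,b\}$.
Then $K=\overline{ab^*\cup ba^*}$, the sequence $saa$ is $s$-revealing, and $D(aa)=\{aa\}$.
Hence $D$ is not $C$-enforcing.

The reachable verifier states are $(0N,0N)$ and the pairs in $\{1N,3S\}^2\cup\{3N,3S\}^2$.
Consider the following reachable states of the $E$-verifier:
\begin{enumerate}
\item the initial state;
\item $(x_v,(1N,1N))$ for $x_v\in\{1N,3S\}^2-\{(3S,3S)\}$, reached by the action $a/a$;
\item $(x_v,(3N,3N))$ for $x_v\in\{3N,3S\}^2$, reached by $b/b$.
\end{enumerate}
For each listed state and each event $t$ defined at its first component, the action $t/t$ has a successor in the list.
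Therefore, \cite[Alg.~2]{DHL} removes none of them, and they cover all reachable verifier states.
The test accepts because it needs only one surviving successor, although the defender does not choose the successor of the system.
\hfill$\diamond$
\end{eg}

A sound test has to retain all possible states of the system.
Call a set $W$ of pairs of nonempty subsets of $X$ \emph{closed} if, for all $(S,T)\in W$ and $t\in E_o$ with $\delta(S,t)\ne\emptyset$, there are $o\in D(t)$ and $(S',T')\in W$ such that
\begin{equation}\label{eq:closed}
\delta(S,t)\subseteq S',\qquad T'\subseteq\delta_N(T,o).
\end{equation}
With equalities in (\ref{eq:closed}), this is the usual observer game \cite{WL}, \cite{JYL}.
Allowing $T'$ to be a small subset follows the idea of multi-pebble simulation \cite{Ete}.

\begin{proposition}\label{prop:closed}
Given a system $G$, $D$ is causally $C$-enforcing if and only if some closed set $W$ contains $(\{x_0\},\{x_0\})$.
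In that case, $|W|\le4^n$ memory states suffice.
\end{proposition}

\textit{Proof:}
Necessity: For a concealing strategy $\sigma$, the pairs $(\delta(x_0,w),\delta_N(x_0,\sigma(w)))$ with $w\in L_o$ form such a set.

Sufficiency: Store a pair of $W$, and on input $t$ choose the output and the next pair by (\ref{eq:closed}).
By induction, after input $w$ and output $v$, the stored pair satisfies $\delta(x_0,w)\subseteq S$ and $\emptyset\ne T\subseteq\delta_N(x_0,v)$.
Thus, every possible event is answered, and $v\in K$.
\hfill$\diamond$

Closed sets are preserved by unions.
The largest one within a given set of pairs is found, in time polynomial in the number of pairs and the size of $G$, by repeatedly removing pairs for which (\ref{eq:closed}) cannot be met.
Using all pairs gives an exact exponential test.
For fixed $k\ge1$, we may instead use the $O(n^{2k})$ pairs with $|T|\le k$ and with $|S|\le k$ or $S=X$.
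This gives a polynomial sufficient condition for both notions, on $O(n^2)$ pairs when $k=1$.
By the necessity proof, it is exact for the causal notion if all sets $\delta(x_0,w)$ have at most $k$ states.

\begin{proposition}\label{prop:space}
If $D(t)\subseteq E_o$ for all $t\in E_o$, then deciding whether $D$ is $C$-enforcing is in EXPSPACE.
\end{proposition}

\textit{Proof:}
Call $(S,T)$ \emph{good} if for each $w$ with $\delta(S,w)\ne\emptyset$ there is $v\in D(w)$ with $\delta_N(T,v)\ne\emptyset$.
This is an inclusion between two NFAs with $n$ states.
Since $D$ preserves lengths, the string $u'$ in Definition~\ref{def:C} extends $u$ exactly when $u'\in uD(P(\lambda'))$.
Hence $D$ is not $C$-enforcing if and only if there is an $s$-revealing $\lambda$ such that $(f(x_0,\lambda),T)$ is good for no member $T$ of
\[
\{\delta_N(x_0,u)\mid u\in D(P(\lambda))\}.
\]
We guess $\lambda$ event by event, updating this family, $f(x_0,\lambda)$, and $\delta_N(x_0,P(\lambda))$ in exponential space.
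Savitch's theorem completes the proof.
\hfill$\diamond$

\section{Unsaturated Defensive Functions}
In this section, we first construct hard instances of an auxiliary problem that involves no editing.
We then show that every nontrivial unsaturated defensive function can simulate this problem with a linear increase in size.

\subsection{Request--Response Automata}
Let $R=\{0,1,2\}$ be the set of \emph{requests}, and let $B$ be a finite set of \emph{responses}.
A \emph{request--response automaton} $A$ is a live NFA over $R\times B$ with a nonempty set of initial states.
Its generated language is $L(A)$.

\begin{definition}
A string $z\in(R\times B)^*$ is \emph{extendable} if every sequence in $R^*$ is the request sequence of some $z'$ with $zz'\in L(A)$.
The automaton $A$ is \emph{solvable offline} if every sequence in $R^*$ is the request sequence of some extendable string.
It is \emph{solvable online} if some rule chooses each response from the past and current requests so that all resulting strings are in $L(A)$.
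\end{definition}

Note that all strings produced by such a rule are extendable.

A \emph{ring machine} $M$ has a finite set $Q$ of control states, an initial state $q_0$, a finite alphabet $\Gamma$, and a partial map $\Delta:Q\times\Gamma\times\{0,1\}^2\to Q\times\Gamma$.
It works on $m\ge2$ cells with initial content $\gamma=\gamma_0\cdots\gamma_{m-1}$.
In step $i=0,1,\dots$, it scans cell $i\bmod m$ and receives two bits $(a,b)$.
It then updates its control state and this cell by $\Delta$, or \emph{crashes} if $\Delta$ is undefined.
A pass over cells $0,\dots,m-1$ is a \emph{turn}.
We say that $M$ \emph{survives offline} from $\gamma$ if, for every finite sequence of bits $a$, some equally long sequence of bits $b$ avoids a crash.
It \emph{survives online} if a crash can always be avoided by choosing each $b$ from the past and current bits $a$.

The next lemma adapts two classical techniques: alternation \cite{CKS}, and guessing an error in a computation \cite{MS}.

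\begin{lemma}\label{lem:ring}
For each language $Z$ in $\mathrm{DTIME}(2^{O(k)})$ (respectively, $\mathrm{DSPACE}(2^{O(k)})$), there are a ring machine $M$ and a polynomial-time map $y\mapsto\gamma(y)$, with $|\gamma(y)|=O(|y|+1)$, such that $y\in Z$ if and only if $M$ survives online (respectively, offline) from $\gamma(y)$.
\end{lemma}

\textit{Proof:}
For the first claim, take a one-tape alternating machine for $Z$ with linear space and binary branching.
By adding a clock, we may assume that all its branches halt.
The ring holds its tape, with end markers and a mark for the head.
A right move advances the mark.
A left move keeps the mark in place and shifts the tape content forward by one cell around the ring.
The machine $M$ resolves a universal choice by the current bit $a$ and an existential choice by the current bit $b$, and ignores all other bits.
It crashes on rejection and idles forever on acceptance.
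Thus, it survives online exactly when $y$ is accepted.

For the second claim, take a deterministic one-tape machine deciding $Z$ in space $2^{O(k)}$.
Choose a sufficiently large $m=O(|y|+1)$ so that its configurations on $y$, each preceded by a separator and padded with blanks, have length $N=2^m$.
Attach the control state to the scanned symbol, and let $\tau_0\tau_1\cdots$ list the successive configurations, with the halting one repeated forever.
There is a map $F$, independent of $y$, such that
\[
\tau_{i+N}=F(\tau_{i-1},\tau_i,\tau_{i+1})\qquad(i\ge1).
\]
The ring holds $y$, a marker on $y$, and two $m$-bit counters on separate tracks, with the last cell marked.
With the least significant bit first, a counter can be incremented in one turn.
In turn $j=0,1,\dots$, the machine $M$ decodes a symbol $\tau'_j$ from a fixed number of bits $a$ at the start of the turn, using a fixed surjective decoding.
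It remembers the last three symbols and performs two checks.
\begin{enumerate}
\item For $j\le N$, it compares $\tau'_j$ with $\tau_j$, using the marker and the first counter.
\item The first time that the last bit $b$ of a turn $i+1\ge2$ equals~$1$, it stores $F(\tau'_{i-1},\tau'_i,\tau'_{i+1})$. Using the second counter, it later compares this symbol with $\tau'_{i+N}$.
\end{enumerate}
Once a mismatch is found, $M$ idles forever.
If none has been found by the end of turn $j$ and $\tau'_j$ contains the rejecting state, $M$ crashes.

If $y\notin Z$, supply the bits $a$ that encode $\tau$ up to the rejecting state.
No choice of the bits $b$ produces a mismatch, so $M$ crashes.
If $y\in Z$, no crash occurs while $\tau'$ agrees with $\tau$.
Suppose that the first disagreement occurs in a completed turn $j$.
If $j\le N$, the first check finds it.
Otherwise, the second check finds it when started in turn $j-N+1$.
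Thus, $M$ survives offline.
\hfill$\diamond$

We now let each run of an NFA watch one cell.
Distributing the verification of a computation among small automata goes back to \cite{Koz}.
Here the runs share their states, which keeps the size linear.

\begin{lemma}\label{lem:rr}
For a fixed ring machine $M$ and $\gamma\in\Gamma^m$, one can construct in polynomial time a request--response automaton $A$ with $O(m)$ states and transitions, whose response set depends only on $M$.
It is solvable online (respectively, offline) if and only if $M$ survives online (respectively, offline) from $\gamma$.
\end{lemma}

\textit{Proof:}
Let $B=(\{0,1\}\times\Gamma)\cup\{\bot_0,\bot_1\}$.
For $0\le j<m$, the automaton has \emph{active} states $(j,g,q)$ with $g\in\Gamma$, $q\in Q$, and a \emph{passive} state $j$.
We call $j$ the \emph{index} of these states.
There is also a state $\top$ with self-loops on all letters.
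The initial states are $(j,\gamma_j,q_0)$ for $0\le j<m$.
For a request $a\in\{0,1\}$, the transitions are as follows.
\begin{enumerate}
\item If $\Delta(q,g',a,b)=(q',g'')$, the response $(b,g')$ leads from $(j,g,q)$ to $(j-1,g,q')$ for all $j>0$ and all $g$, and from $(0,g',q)$ to $(m-1,g'',q')$.
\item If $j\equiv i\pmod2$, the response $\bot_i$ leads from $(j,g,q)$ to the passive state $(j-1)\bmod m$.
\item Every response leads from the passive state $j$ to the passive state $(j-1)\bmod m$.
\end{enumerate}
The request $2$, with any response, leads from every state of index $0$ to $\top$.
There are no other transitions.
Rules 2 and 3 ensure that $A$ is live.

Call a string without request $2$ \emph{honest} if all its responses are pairs $(b,g')$, the machine $M$ does not crash on its bits $(a,b)$, and each $g'$ is the symbol scanned in that step.
On a string without request $2$, each initial state has at most one run, and the surviving runs have distinct indices.
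After an honest string, all $m$ runs survive.
Moreover, by induction, the run of index $j$ holds the control state of $M$ and the content of the cell that is $j$ places ahead of the next cell to be scanned.
We claim that \emph{a string without request $2$ is extendable if and only if it is honest}.

Let $z$ be honest, and consider further requests.
If the first is $2$, the run of index $0$ reaches $\top$.
Otherwise, let $k$ be the number of requests before the first $2$, or their total number if there is none, and let $j=k\bmod m$.
Respond first with $\bot_{j\bmod2}$ and then arbitrarily.
The run of index $j$ becomes passive and has index $0$ after $k$ steps.
Hence $z$ is extendable.

If $z$ is not honest, its first offending letter terminates a run.
This is the run of index $1-i$ if the response is $\bot_i$, and the run of index $0$ otherwise.
Some index $j$ is therefore missing after $z$.
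After $j$ further requests $0$, index $0$ is missing whatever the responses are, and request $2$ cannot be answered.
This proves the claim.

By the claim, online or offline solvability provides honest strings for all requests in $\{0,1\}^*$, and hence the corresponding form of survival.
Conversely, survival provides honest responses up to the first request $2$, if any, at which point $\top$ is reached.
All strings obtained in this way are extendable.
\hfill$\diamond$

\subsection{Block Encoding}
Fix a nontrivial unsaturated function $D$.
The difficulty is that deletions and insertions may let the output fall behind the input or run ahead of it.
We construct blocks for which neither is possible.

Since $D$ is unsaturated, there are $t,c\in E_o$ with $\varepsilon\notin D(t)$ and $c\notin D(t)$; in particular, $c\ne t$.
These two events are fixed in the remainder of this section.
Let $r=2$ if $cc\in D(c)$, and $r=1$ otherwise.
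By (\ref{eq:D}), the following hold.
\begin{itemize}
\item[(F1)] Every string in $D(t)$ ends with an event other than $c$.
\item[(F2)] Every permitted output of a single event contains at most $r$ occurrences of $c$.
\end{itemize}
Let $h$ be the morphism that maps $c$ to $c^r$ and fixes all other events; each event may be edited by $h$.
We choose $e\in E_o$ and $o\in D(e)-\{h(e)\}$ by the first applicable case below.
\begin{enumerate}
\item If $cc\in D(c)$, let $e=o=c$.
\item If $\varepsilon\in D(c)$, let $e=c$ and $o=\varepsilon$.
\item If $D(e)\not\subseteq\{e,ee\}$ for some $e$, take such an $e$ and any $o\in D(e)-\{e,ee\}$.
\item Otherwise, take $e$ with $ee\in D(e)$ and let $o=ee$. Such an $e$ exists since $D$ is nontrivial, and $e\ne c$.
\end{enumerate}
In Cases 2--4 we have $r=1$, and in Cases 3 and 4 the event $c$ cannot be deleted.
The \emph{input blocks} are
\[
\alpha=c^5ec^5t,\qquad \alpha'=c^{13}t,
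\]
and the \emph{output blocks} are
\[
\beta_0=h(\alpha),\quad \beta_1=c^{5r}oc^{5r}t,\quad \beta'=h(\alpha').
\]
Thus, $\beta_0,\beta_1\in D(\alpha)$ and $\beta'\in D(\alpha')$.
Put $\mathcal B=\{\beta_0,\beta_1,\beta'\}$.

\begin{lemma}\label{lem:block}
The sets $\{\alpha,\alpha'\}$ and $\mathcal B$ are prefix codes with two and three elements, respectively, and $\beta'\notin D(\alpha)$.
If $v\in D(\alpha)\cup D(\alpha')$ is a prefix of a concatenation of output blocks, then $v$ is the first block of this concatenation.
\end{lemma}

\textit{Proof:}
The input blocks differ at position $12$.
In Case~1, the output blocks are $c^{22}t$, $c^{21}t$, and $c^{26}t$.
In the other cases, they are distinct since $o\ne e$ and $\beta'$ is the longest.
Each has length at least $11$, and its only event other than $c$ after position $7$ is its last one.
Hence none is a proper prefix of another.
By (F2), a string in $D(\alpha)$ has at most $12r$ occurrences of $c$, whereas $\beta'$ has $13r$.

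By (F1) and (F2), $v$ ends with an event other than $c$ and has at most $14r$ occurrences of $c$.
Each output block starts with $c^{5r}$ and has at least $10r$ occurrences of $c$.
If $v$ ended beyond the first block, it would have at least $15r$ of them, which is impossible.
In Cases 1 and 2, the only event other than $c$ in the first block is its last one.
In Cases 3 and 4, neither $c$ nor $t$ can be deleted, so $|v|\ge11$.
In all cases, $v$ ends at the last position of the first block.
\hfill$\diamond$

Since $K\subseteq L_o$, the defender must also handle the safe strings when they occur as inputs.
We separate them from the secret behavior by an initial segment taken from
\[
H=\begin{cases}
c^{22}c^*t&\text{in Case 1},\\
\{\beta_1\}&\text{in Cases 2 and 3},\\
c^5eee^*c^5t&\text{in Case 4}.
\end{cases}
\]

\begin{lemma}\label{lem:head}
The set $H\cup\{\alpha\}$ is a prefix code, and $\alpha\notin H$. Furthermore:
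\begin{enumerate}
\item some causal choice of permitted actions edits every string of $H\cup\{\alpha\}$ into a string of $H$;
\item if $v\in D(\alpha)$ is a prefix of $\eta w$, where $\eta\in H$ and $w\in\mathcal B^*$, then $v=\eta$.
\end{enumerate}
\end{lemma}

\textit{Proof:}
In Cases 2 and 3, the first assertion follows from Lemma~\ref{lem:block}, since $\alpha=\beta_0$.
In Cases 1 and 4, the strings differ in the number of repetitions in their first group of $c$'s and $e$'s, respectively.

For item 1, all events not mentioned below are passed unchanged.
In Case~1, double each of the first eleven events; this maps $c^jt$ to $c^{j+11}t$ for $j\ge11$.
In Case~2, delete the eleventh event if it is $c$; this maps both $\alpha=c^{11}t$ and $\beta_1=c^{10}t$ to $\beta_1$.
In Cases 3 and 4, output $o$ for the sixth event if it is $e$.
In Case~4, this adds one $e$ and gives a string of $H$.
In Case~3, it maps $\alpha$ to $\beta_1$, and it leaves $\beta_1$ unchanged because $oc$ does not start with $e$.
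Indeed, the only strings of $D(e)$ that can start with $e$ are $e$ and $ee$, and $o=\varepsilon$ implies $e\ne c$.

For item 2, Cases 2 and 3 follow from Lemma~\ref{lem:block}.
In Case~1, (F1) shows that $\eta$ is a prefix of $v$.
If $v$ were longer, it would have at least $22+10$ occurrences of $c$, while (F2) allows only $24$.
In Case~4, we have $v\in c^5\{e,ee\}c^5\{t,tt\}$.
Since $w$ is empty or starts with $c$, this forces $v=\eta=c^5eec^5t$.
\hfill$\diamond$

\subsection{Construction of the System}
Let $A$ be a request--response automaton, and identify $B$ with a subset of $\{0,1\}^d$.
For $a\in R$ and $b=(b^1,\dots,b^d)\in B$, define
\begin{align*}
I(a)&=\alpha^{a}\,\alpha'\,\alpha^{2-a}\;\alpha^d,\\
J(a,b)&=\beta_0^{a}\,\beta'\,\beta_0^{2-a}\;\beta_{b^1}\cdots\beta_{b^d},
\end{align*}
and extend $I$ and $J$ to strings by concatenation.
The first three blocks carry the request, and the last $d$ blocks carry the response.
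By Lemma~\ref{lem:block}, both encodings are injective, and the code words of each form a prefix code.

The system $G_A$ has $E_{uo}=\{s\}$ and consists of two parts.
The first reads a string of $H$ from $x_0$, using a constant number of states and no transition into $x_0$.
The last event of this string leads to every initial state of $A$.
Each transition of $A$ on $(a,b)$ is replaced by a fresh path spelling $J(a,b)$.
The second part is entered by an $s$-transition from $x_0$; it is a live deterministic automaton generating $\overline{\alpha I(R^*)}$.
Thus,
\begin{equation}\label{eq:KL}
K=\overline{H\,J(L(A))},\qquad L_o=K\cup\overline{\alpha I(R^*)}.
\end{equation}
The system is live and has no unobservable cycle.
For fixed $B$, its numbers of states and transitions are linear in the size of $A$.
By Lemma~\ref{lem:head}, no string of $K$ starts with $\alpha$, so $G_A$ is unconcealable.

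\begin{lemma}\label{lem:align}
Suppose that $v_0v_1\cdots v_k\in K$, where $v_0\in D(\alpha)$ and $v_i\in D(I(a_i))$ for $1\le i\le k$.
Then $v_0\in H$ and $v_i=J(a_i,b_i)$ for some $(a_1,b_1)\cdots(a_k,b_k)\in L(A)$.
\end{lemma}

\textit{Proof:}
By (\ref{eq:KL}), the string is a prefix of $\eta J(z)$ for some $\eta\in H$ and $z\in L(A)$.
Lemma~\ref{lem:head} gives $v_0=\eta$.
By repeated use of Lemma~\ref{lem:block}, each subsequent input block produces exactly the next block of $J(z)$.
Hence $v_i=J(a'_i,b_i)$, where $(a'_i,b_i)$ is the $i$th letter of $z$.
The block $\beta'$ in $v_i$ can only come from $\alpha'$, so $a'_i=a_i$.
Finally, $L(A)$ is prefix-closed.
\hfill$\diamond$

\begin{proposition}\label{prop:transfer}
Let $D$ be nontrivial and unsaturated.
For the system $G_A$, $D$ is $C$-enforcing if and only if $A$ is solvable offline, and causally $C$-enforcing if and only if $A$ is solvable online.
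\end{proposition}

\textit{Proof:}
Necessity: Suppose that $D$ is $C$-enforcing, and let $\rho\in R^*$.
The sequence $s\alpha I(\rho)$ is $s$-revealing.
By Lemma~\ref{lem:align}, the string $u$ of Definition~\ref{def:C} has the form $\eta J(z)$, where $\eta\in H$ and $z$ has request sequence $\rho$.
For any $\rho'\in R^*$, the continuation $I(\rho')$ similarly gives $u'=\eta'J(z')$, where $z'\in L(A)$ has request sequence $\rho\rho'$.
Since $u$ is a prefix of $u'$, the prefix code properties imply that $\eta=\eta'$ and that $z$ is a prefix of $z'$.
Thus, $z$ is extendable.

If $\sigma$ is a concealing strategy, apply Lemma~\ref{lem:align} to its outputs on $\alpha I(a_1\cdots a_k)$ and answer the request $a_k$ by $b_k$.
The outputs on earlier blocks do not depend on later requests, so this solves $A$ online.

Sufficiency: Given responses $b_1,\dots,b_k$, define the \emph{canonical editing} of $\alpha I(a_1\cdots a_k)$ as follows.
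Edit the initial $\alpha$ by Lemma~\ref{lem:head}.
Edit all remaining events by $h$, except that the sixth event in the $j$th of the last $d$ blocks of $I(a_i)$ produces $o$ when $b_i^j=1$.
The result is $\eta J((a_1,b_1)\cdots(a_k,b_k))$ with $\eta\in H$.
Each action depends only on the input read so far and on those $b_i$ for which the first three blocks of $I(a_i)$, which determine $a_i$, have been read.

Suppose that $A$ is solvable online.
Follow the rule of Lemma~\ref{lem:head} until a string of $H\cup\{\alpha\}$ has been read.
If it is in $H$, pass all later events unchanged.
If it is $\alpha$, continue the canonical editing with the responses of the online solution.
This rule is causal, and its outputs lie in $K$ by (\ref{eq:KL}).

Suppose that $A$ is solvable offline.
Every $s$-revealing sequence has the form $sw$ with $w\in\overline{\alpha I(R^*)}$.
Let $a_1,\dots,a_k$ be the requests whose first three blocks are complete in $w$.
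Choose an extendable $z$ with these requests, and let $u$ be the canonical editing of $w$ with the responses of $z$.
If $sww'\in L(G_A)$, then $ww'$ is a prefix of some $\alpha I(a_1\cdots a_k\rho')$.
Extend $z$ within $L(A)$ along the requests $\rho'$.
The resulting canonical editing of $ww'$ lies in $uD(w')\cap K$.
Taking $w'=\varepsilon$ also gives $u\in K$, so Definition~\ref{def:C} is satisfied.
\hfill$\diamond$

\section{Complexity of $C$-Enforceability}
We can now classify Problem~\ref{prob}.
A lower bound of $2^{\Omega(n)}$ on time or space means that, for some $\theta>0$, no deterministic Turing machine solves the problem within the bound $O(2^{\theta n})$.
Exponential upper bounds omit a factor polynomial in the size of $G$.

\begin{theorem}\label{thm:main}
Fix $E_o$ and a nontrivial defensive function $D$ satisfying (\ref{eq:D}).
If $D$ is saturated, the two questions of Problem~\ref{prob} have the same answer, which can be computed in linear time, and $n$ memory states suffice whenever the answer is positive.
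If $D$ is not saturated, the following hold.
\begin{enumerate}
\item Deciding whether $D$ is $C$-enforcing is EXPSPACE-hard and requires space $2^{\Omega(n)}$. It is EXPSPACE-complete if $D$ uses only replacements.
\item Deciding whether $D$ is causally $C$-enforcing is EXPTIME-complete and takes time $2^{\Theta(n)}$.
\item Among systems that have a concealing strategy, the worst-case number of memory states needed is $2^{\Theta(n)}$.
\end{enumerate}
The lower bounds hold for unconcealable systems with $E_{uo}=\{s\}$ and $O(n)$ transitions.
In particular, either question is decidable in polynomial time if and only if $D$ is saturated.
\end{theorem}

\textit{Proof:}
The saturated case is Theorem~\ref{thm:easy}.
The other upper bounds follow from Propositions~\ref{prop:closed} and~\ref{prop:space}.

Let $D$ be unsaturated.
By Lemmas~\ref{lem:ring} and~\ref{lem:rr} and Proposition~\ref{prop:transfer}, every language in $\mathrm{DSPACE}(2^{O(k)})$ reduces to the first question, and every language in $\mathrm{DTIME}(2^{O(k)})$ reduces to the second.
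The resulting systems have the stated form, with $n\le c_Z(k+1)$ for a constant $c_Z$ depending on the language $Z$.
Polynomial padding gives EXPSPACE-hardness and EXPTIME-hardness.

Next, take $Z\in\mathrm{DTIME}(4^k)-\mathrm{DTIME}(2^k)$ and $\theta=1/(2c_Z)$.
An algorithm for the second question with time $O(2^{\theta n})$ would decide $Z$ in time $O(2^{k/2})$, a contradiction.
The same argument with space in place of time applies to the first question.

For item 3, take the ring machine with $Q=\{q_0\}$, $\Gamma=\{0,1\}$, and $\Delta(q_0,g,a,b)=(q_0,a)$ defined only when $b=g$.
It survives online from $0^m$.
The corresponding system has $n=\Theta(m)$ states and a concealing strategy.
Suppose that some such strategy is in the same memory state after $\alpha I(\rho)$ and $\alpha I(\rho')$, where $\rho,\rho'\in\{0,1\}^m$.
Its outputs on the continuation $I(0^m)$ then coincide, and by Lemma~\ref{lem:align} they encode the same $m$ responses.
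These responses belong to an online solution, so the strings containing them are honest by the proof of Lemma~\ref{lem:rr}.
Their bits $b$ therefore spell both $\rho$ and $\rho'$.
Hence $\rho=\rho'$, and at least $2^m$ memory states are needed.
\hfill$\diamond$

\begin{eg}
Let $E_o=\{a,b\}$.
If $D(a)=\{a,\varepsilon\}$ and $D(b)=\{a,b\}$, verification takes linear time.
Forbidding the replacement of $b$ by $a$ makes all lower bounds of Theorem~\ref{thm:main} apply, and they persist whichever insertions are then allowed.
More generally, let $|E_o|\ge2$ and consider the nontrivial constraints $D(t)=\{t\}\cup E_R\cup E_It$, where $E_R\subseteq E_o\cup\{\varepsilon\}$ and $E_I\subseteq E_o$ are the replacement and insertion sets of \cite{DHL}.
An exact polynomial test exists if and only if $\varepsilon\in E_R$ or $E_o\subseteq E_R$.
\hfill$\diamond$
\end{eg}

\begin{remark}
For trivial $D$, both questions ask whether $K=L_o$.
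If $|E_o|=1$, Theorem~\ref{thm:easy} applies.
If $|E_o|\ge2$, the question is PSPACE-complete, because universality of NFAs with all states final is PSPACE-hard over every such alphabet \cite[Lemma~2]{KRS}.
Indeed, removing the states from which no infinite path starts does not affect universality.
If the initial state remains, it suffices to add an $s$-transition from it to a new state with self-loops on all of $E_o$.
\end{remark}

\begin{remark}\label{rem:open}
For unsaturated functions that can change the length of a string, we prove no upper bound for Definition~\ref{def:C} as written, since $u'$ may extend $u$ while coming from different earlier actions.
One may instead require the earlier output to be kept, that is, $u'\in uD(P(\lambda'))$.
The proof of Proposition~\ref{prop:space} then applies to every $D$, and the proof of Proposition~\ref{prop:transfer} already produces such extensions.
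Under this reading, the problem is EXPSPACE-complete for every nontrivial unsaturated $D$.
\end{remark}

\section{Conclusions}
We have classified the nontrivial defensive functions that may pass events unchanged and use deletions, replacements, or insertions of single events.
Saturated functions admit a necessary and sufficient condition for $C$-enforceability that is checked in linear time.
For all others, no exact polynomial condition exists, and the exponential observer game for causal enforcement is optimal up to the constant in the exponent.
The upper bound discussed in Remark~\ref{rem:open} and the classification for longer insertions are left open.

\end{document}
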